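# Exact minimax bias for correlations and canonical correlations at unimodal elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract** The median minimizes the maximum bias for location at all contamination levels at once. We prove the corresponding theorem for association. Let an elliptical distribution with unknown location and scatter be mixed with a fraction $\varepsilon<1/2$ of arbitrary contamination. If the density generator is nonincreasing, the minimax bias for the Fisher transform of any canonical correlation is exactly $\log\tan\{\pi/(4(1-\varepsilon))\}$, in every dimension. The value is attained by an estimator that requires no knowledge of $\varepsilon$ or of the generator, and no preliminary standardization. The same value is minimax for the Fisher transforms of ordinary and partial correlations, and for half the logit of the proportion of variance explained by leading principal components. For fixed $\varepsilon$ and samples of size $n$ in dimension $m$, the bound holds up to a term of order $\sqrt{m/n}$ when $m/n$ is small. Without contamination, the estimators of simple positive canonical correlations are asymptotically independent and normal on the Fisher scale, with variance $\pi^2/4$ for all these generators. In the same models we find the sharp threshold for detecting a canonical correlation under contamination, and the minimax bias of a single regression coefficient.

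**Keywords** Canonical correlation analysis · Minimax bias · Elliptical distributions · Robust association · Principal components

**Mathematics Subject Classification** 62F35 · 62H20 · 62H25

## 1 Introduction

Canonical correlation analysis (CCA) and principal component analysis (PCA) summarize a scatter matrix $\Sigma$ by a few numbers and directions. Let $\mathbf z=(\mathbf x^\top,\mathbf y^\top)^\top$ with $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, and put $m=p+q$ and $s=\min(p,q)$. After separate nonsingular transformations of $\mathbf x$ and $\mathbf y$, the matrix $\Sigma$ is the direct sum of an identity matrix and the blocks

$$
\begin{pmatrix}1&\rho_k\\ \rho_k&1\end{pmatrix},\qquad 1>\rho_1\ge\dots\ge\rho_s\ge0 . \tag{1}
$$

The $\rho_k$ are the canonical correlations, and $\zeta_k=\operatorname{artanh}\rho_k$ are their Fisher transforms. They determine how many pairs of canonical variates are worth keeping. In PCA that role belongs to the relative sizes of the eigenvalues $\gamma_1\ge\dots\ge\gamma_m$ of $\Sigma$.

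There are many robust estimators of these quantities. Some substitute a robust scatter matrix for $\Sigma$ (Taskinen et al. 2006). Others maximize a robust association index over projections (Alfons et al. 2017), or minimize a robust scale of prediction residuals (Maronna 2005; Adrover and Donato 2015). Adrover and Donato (2023) studied the asymptotics and influence functions of the last group and proposed two robust correlations. We ask how small the effect of contamination can be made by any method.

Let $F_{\mu,\Sigma}$ be an elliptical family, and let $\mathcal V_\varepsilon(F)$ consist of all mixtures $(1-\varepsilon)F+\varepsilon Q$ with $Q$ arbitrary. The maximum bias of a functional $T$ for a real parameter $\psi(\Sigma)$ is

$$
B(T,\psi,\varepsilon)=\sup_{\mu,\Sigma}\ \sup_{G\in\mathcal V_\varepsilon(F_{\mu,\Sigma})}|T(G)-\psi(\Sigma)| . \tag{2}
$$

Huber (1964) showed that the median minimizes the analogous quantity for location at symmetric unimodal models. The median of slopes does so for regression through the origin on one variable (Martin et al. 1989; Maronna and Yohai 1993).

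With more parameters, the known results usually restrict the class of estimators or lose a constant factor. Adrover (1998) treated the minimax problem for dispersion within M-estimators. Minimum distance functionals come within a factor two of the two-point lower bound (Donoho and Liu 1988; He and Simpson 1993). Projection estimators have bias bounds free of the dimension (Maronna et al. 1992; Adrover and Yohai 2002), and matrix depth gives optimal rates for scatter (Chen et al. 2018). For a single correlation, there are bias optimality results in special settings for the quadrant correlation (Huber 1981, Chap. 8) and for independent component models (Shevlyakov et al. 2012). We know of no earlier exact solution of (2) for a correlation with unknown location and scales, or for canonical correlations.

Our starting point is the depth-based correlation $\operatorname{med}\{2UV/(U^2+V^2)\}$ of Adrover and Donato (2023), where $U$ and $V$ are standardized variables. We have

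$$
\operatorname{artanh}\frac{2UV}{U^2+V^2}=\log\frac{|U+V|}{|U-V|}. \tag{3}
$$

If the standardization is correct and $(U,V)$ is elliptical with correlation $\rho$, this variable has a hyperbolic secant law centered at $\operatorname{artanh}\rho$ (see also Archakov 2026). Its median therefore has maximum bias

$$
b(\varepsilon)=\log\tan\frac{\pi}{4(1-\varepsilon)},\qquad 0\le\varepsilon<1/2 . \tag{4}
$$

But contamination also affects the standardization. If perfectly correlated variables are standardized so that $V=\kappa U$ with $\kappa\neq1$, then $2UV/(U^2+V^2)=2\kappa/(1+\kappa^2)<1$. On the Fisher scale this is an infinite error. In CCA the directions that define $U$ and $V$ are unknown as well.

We show that these nuisance parameters need not add any bias. For every nonincreasing density generator and all $p,q,k$, the minimax bias for $\zeta_k$ is $b(\varepsilon)$. One functional attains it for all $\varepsilon<1/2$ and all these generators.

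Section 2 constructs the estimator and states the minimax theorem. Section 3 treats sampling error, and Sect. 4 continuity and the influence function. Section 5 gives consequences for testing, regression and canonical vectors. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Minimax bias of wedge estimators

### 2.1 Model and notation

Let $m\ge2$, and let $S_m$ be the set of positive definite $m\times m$ matrices. For a fixed law of $\xi$, let $F_{\mu,\Sigma}$ be the law of $\mu+\Sigma^{1/2}\xi$. We use the following conditions.

**C1** The law of $\xi$ is orthogonally invariant and $P(\xi=0)=0$.

**C2** $\xi$ has a density $f_0(\|\xi\|^2)$ with $f_0$ nonincreasing.

**C3** C1 holds, and $(\xi_1,\xi_2)$ has a density that is a nonincreasing function of $\xi_1^2+\xi_2^2$.

No moments are assumed, and correlations always refer to $\Sigma$. Under C1 the law of $\xi$ is a mixture of uniform laws on spheres, so hyperplanes have probability zero. C2 implies C3. When $m\ge4$, C1 alone implies C3, because two coordinates of a uniform point on a sphere of radius $R$ have density proportional to $(R^2-\xi_1^2-\xi_2^2)^{(m-4)/2}$ on the disc.

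Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma^{-1}\Sigma'$, and put

$$
d(\Sigma,\Sigma')=\tfrac12\log(\lambda_{\max}/\lambda_{\min}),\qquad K(\Sigma,r)=\{\Sigma'\in S_m:d(\Sigma,\Sigma')\le r\}.
$$

This is one half of Hilbert's projective metric. It is invariant under nonsingular linear changes of coordinates. It is also additive along segments: if $\Sigma''=(1-a)\Sigma+a\Sigma'$ with $0\le a\le1$, then

$$
d(\Sigma,\Sigma'')+d(\Sigma'',\Sigma')=d(\Sigma,\Sigma'), \tag{5}
$$

since $1-a+a\lambda$ and $\lambda/(1-a+a\lambda)$ are both nondecreasing in $\lambda$.

A *feature* is a continuous function $\psi:S_m\to\mathbb R$ with $\psi(c\Sigma)=\psi(\Sigma)$ for all $c>0$. It is *nonexpansive* if $|\psi(\Sigma)-\psi(\Sigma')|\le d(\Sigma,\Sigma')$ for all $\Sigma,\Sigma'$. Our main examples are:

- **(a)** $\zeta_k$, for $1\le k\le s$. The case $q=1$ gives the multiple correlation.
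- **(b)** The Fisher transform of the signed correlation of two coordinates, or of their partial correlation given other coordinates.
- **(c)** $\frac12\log(\gamma_i/\gamma_j)$, for $i<j$.
- **(d)** $\frac12\log\{(\gamma_1+\dots+\gamma_k)/(\gamma_{k+1}+\dots+\gamma_m)\}$, for $1\le k<m$. This is half the logit of the proportion explained by $k$ principal components.

A pair $(u,v)$ is *$\Sigma$-orthonormal* if $u^\top\Sigma u=v^\top\Sigma v=1$ and $u^\top\Sigma v=0$. Such a pair defines the curve

$$
\Sigma_t=\Sigma+(e^t-1)\Sigma uu^\top\Sigma+(e^{-t}-1)\Sigma vv^\top\Sigma,\qquad t\in\mathbb R. \tag{6}
$$

In coordinates where $\Sigma=I$ and $u,v$ are the basis vectors $e_1,e_2$, it reads $\Sigma_t=\operatorname{diag}(e^t,e^{-t},1,\dots,1)$.

**Lemma 1** *The features (a)–(d) are nonexpansive. In cases (a)–(c), every $\Sigma$ has a $\Sigma$-orthonormal pair for which*

$$
\psi(\Sigma_t)=\psi(\Sigma)+t \tag{7}
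$$

*holds in the following ranges:*

- *in case (a), whenever $\zeta_{k+1}\le\zeta_k+t\le\zeta_{k-1}$, where $\zeta_0=\infty$ and $\zeta_{s+1}=0$;*
- *in case (b), for all $t$;*
- *in case (c), whenever replacing $\gamma_i,\gamma_j$ by $e^t\gamma_i,e^{-t}\gamma_j$ preserves the order of the eigenvalues.*

### 2.2 The estimator

For a candidate $(\mu,\Sigma)$ and $t\in\mathbb R$, let $\mathcal W_t(\mu,\Sigma)$ be the family of closed double wedges

$$
W=\{\mathbf z:\ |v^\top\mathbf z-c|\le e^{-t}|u^\top(\mathbf z-\mu)|\}, \tag{8}
$$

where $(u,v)$ is $\Sigma$-orthonormal and $c\in\mathbb R$. Only the right side of (8) is centered at $\mu$. The free constant on the left is what removes the cost of an unknown location.

Let $H(t)=(2/\pi)\arctan e^t$. Then $H(-t)=1-H(t)$ and $H(b(\varepsilon))=1/(2(1-\varepsilon))$.

**Lemma 2** *Under C1, $F_{\mu,\Sigma}(W)\le H(-t)$ for every $W\in\mathcal W_t(\mu,\Sigma)$, with equality if $c=v^\top\mu$. Under C3, equality holds only if $c=v^\top\mu$.*

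We measure the lack of fit of a candidate at a distribution $G$ by

$$
O(\mu,\Sigma;G)=\inf\{t\ge0:\ G(W)<1/2\ \text{ for all } W\in\mathcal W_t(\mu,\Sigma)\}. \tag{9}
$$

The wedges shrink as $t$ grows, so every $t>O(\mu,\Sigma;G)$ satisfies the condition in (9). One may read $O$ as the largest median of a log ratio like (3) that should not exceed zero if the candidate were correct. It is related to the criteria behind projection estimators (Maronna et al. 1992) and shape depth (Paindaveine and Van Bever 2019).

The central property of $O$ requires no model for $G$.

**Lemma 3** *For every distribution $G$ and any two candidates,*

$$
d(\Sigma,\Sigma')\le O(\mu,\Sigma;G)+O(\mu',\Sigma';G). \tag{10}
$$

*If every hyperplane has $G$-mass less than $1/2$, then $O$ is finite at all candidates. Otherwise it is infinite at all candidates.*

Choosing the candidate with the smallest $O$ and applying (10) would lose the usual factor two. We use all candidates together instead. When $O$ is finite, define

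$$
I_\psi(G)=\bigcap_{\mu,\Sigma}\psi\big(K(\Sigma,O(\mu,\Sigma;G))\big). \tag{11}
$$

Each set in this intersection is a compact interval, since $K(\Sigma,r)$ consists of the positive multiples of the compact convex set $\{\Sigma':\Sigma\preceq\Sigma'\preceq e^{2r}\Sigma\}$. By (5) and (10), any two of the balls meet, and hence so do any two of the intervals. Compact intervals that meet pairwise have a common point. Thus $I_\psi(G)$ is a nonempty compact interval. This last step is the one used in McShane's (1934) extension theorem.

The *wedge functional* $T_\psi(G)$ is the midpoint of $I_\psi(G)$. When $O$ is infinite, we give it an arbitrary value.

Where $O$ is finite, the definition shows that $T_\psi$ inherits every affine invariance of $\psi$, that $T_{-\psi}=-T_\psi$, and that $\psi\le\psi'$ implies $T_\psi\le T_{\psi'}$. In particular, the estimated canonical correlations $\tanh T_{\zeta_k}$ lie in $[0,1)$, are correctly ordered, and are invariant under separate nonsingular affine transformations of $\mathbf x$ and $\mathbf y$.

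### 2.3 The minimax theorem

**Theorem 1** *Assume C1, and let $0\le\varepsilon<1/2$ and $G\in\mathcal V_\varepsilon(F_{\mu,\Sigma})$. Then $O(\mu,\Sigma;G)\le b(\varepsilon)$, and every feature satisfies*

$$
T_\psi(G)\in\psi\big(K(\Sigma,b(\varepsilon))\big).
$$

*In particular, $T_\psi$ is Fisher consistent, and $B(T_\psi,\psi,\varepsilon)\le b(\varepsilon)$ if $\psi$ is nonexpansive.*

For the lower bound we apply Huber's (1964) two-point construction along the curve (6).

**Lemma 4** *Assume C2 and $0<\varepsilon<1/2$. If $t'-t=2b(\varepsilon)$, then $\mathcal V_\varepsilon(F_{\mu,\Sigma_t})$ and $\mathcal V_\varepsilon(F_{\mu,\Sigma_{t'}})$ have a common element.*

**Theorem 2** *Assume C2, and let $\psi$ be one of the features (a)–(d).*

*(i) For every $0\le\varepsilon<1/2$,*

$$
B(T_\psi,\psi,\varepsilon)=\inf_T B(T,\psi,\varepsilon)=\log\tan\frac{\pi}{4(1-\varepsilon)} .
$$

*The infimum is over all functionals, including those that depend on $\varepsilon$ and $f_0$. It is unchanged if $\mu$ is known.*

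*(ii) For $\varepsilon\ge1/2$, every functional has infinite maximum bias.*

*(iii) Let $\psi$ be $\zeta_1$ or a feature of type (b), and let $\varepsilon<1/2$. Every minimax functional has maximum bias exactly $b(\varepsilon)$ over $\mathcal V_\varepsilon(F_{\mu,\Sigma})$ at each $(\mu,\Sigma)$.*

For the features in (iii), the maximum bias therefore cannot be reduced at one parameter value without being increased at another. By (i), the vector $(T_{\zeta_1},\dots,T_{\zeta_s})$ is also minimax in the maximum norm.

## 3 Asymptotic behavior of wedge estimators

### 3.1 A bound for finite samples

Let $G_n$ be the empirical distribution of $n$ independent observations $\mathbf z_1,\dots,\mathbf z_n$ from $G$. For $\varepsilon,\eta\ge0$ with $\varepsilon+\eta<1/2$, put

$$
b(\varepsilon,\eta)=\log\tan\frac{\pi(1+2\eta)}{4(1-\varepsilon)} .
$$

For fixed $\varepsilon$, the difference $b(\varepsilon,\eta)-b(\varepsilon)$ is of order $\eta$ as $\eta\to0$.

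**Theorem 3** *There is an absolute constant $C$ with the following property. Assume C1, let $G\in\mathcal V_\varepsilon(F_{\mu,\Sigma})$ and $0<\delta<1$, and suppose that*

$$
\eta=C\sqrt{\{m+\log(1/\delta)\}/n}<\tfrac12-\varepsilon .
$$

*Then, with probability at least $1-\delta$,*

$$
|T_\psi(G_n)-\psi(\Sigma)|\le b(\varepsilon,\eta)
$$

*simultaneously for all nonexpansive features.*

*Conversely, assume C2 and $0<\varepsilon<1/2$, and let $\psi$ be of type (a), (b) or (c). For every $n$ and every estimator there are $\Sigma$ and $G\in\mathcal V_\varepsilon(F_{0,\Sigma})$ at which the absolute error is at least $b(\varepsilon)$ with probability at least $1/2$.*

The exact constant thus remains attainable in increasing dimension when $m/n\to0$.

### 3.2 Asymptotic normality

**Theorem 4** *Assume C3 and $G=F_{\mu,\Sigma}$. Let $\psi$ be nonexpansive, and suppose that (7) holds at $t=\pm\tau$ for some $\tau>0$ and some $\Sigma$-orthonormal pair $(u,v)$. Then*

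$$
T_\psi(G_n)-\psi(\Sigma)=\frac{\pi}{2n}\sum_{i=1}^n\operatorname{sign}\big(|u^\top(\mathbf z_i-\mu)|-|v^\top(\mathbf z_i-\mu)|\big)+o_P(n^{-1/2}). \tag{12}
$$

*Hence $\sqrt n\,\{T_\psi(G_n)-\psi(\Sigma)\}$ converges in law to $N(0,\pi^2/4)$. This applies to (a) when $\rho_k$ is simple and positive, to (b) always, and to (c) when $\gamma_i$ and $\gamma_j$ are simple. The limits for different simple positive canonical correlations are independent.*

The limit depends on neither the generator nor the dimension. No variance has to be estimated to form a confidence interval at the uncontaminated model.

### 3.3 Efficiency at the normal model

At the normal model, the classical estimator of a simple positive $\zeta_k$ has asymptotic variance one (see Anderson 1999). The wedge estimator therefore has efficiency $4/\pi^2\approx0.41$.

Full efficiency at the exact model can be recovered by cross-checking, in the spirit of He and Wang (1996). Truncate the classical estimator to the interval $T_{\zeta_k}(G_n)\pm n^{-1/4}$. By Theorem 4 the truncation is inactive with probability tending to one at the normal model. It adds at most $n^{-1/4}$ to the bound of Theorem 3.

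## 4 Continuity and influence function

**Theorem 5** *Let $F=F_{\mu,\Sigma}$.*

*(i) If C1 holds and $F$ has a density, every $T_\psi$ is continuous at $F$ for weak convergence.*

*(ii) Under the assumptions of Theorem 4,*

$$
IF(\mathbf z,T_\psi,F)=\frac\pi2\operatorname{sign}\big(|u^\top(\mathbf z-\mu)|-|v^\top(\mathbf z-\mu)|\big)
$$

*at every $\mathbf z$ where the argument of the sign is nonzero.*

For a simple positive canonical correlation, with centered canonical variates $U,V$ evaluated at $\mathbf z$, this influence function is

$$
\frac\pi2\operatorname{sign}\Big(\frac{2UV}{U^2+V^2}-\rho_k\Big).
$$

To first order, the wedge estimator behaves like the median of (3) computed with the true center, scales and canonical vectors. Its gross-error sensitivity is $\pi/2$ in every dimension. By comparison, the shape estimator of Tyler (1987) has influence function $(m+2)(\mathbf z\mathbf z^\top/\|\mathbf z\|^2-I/m)$ at a spherical law. Substituting it into $\zeta_k$ gives sensitivity $(m+2)/2$.

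## 5 Consequences for measuring association

### 5.1 The correlation scale and the detection threshold

The minimax problem can also be solved without the Fisher transformation, with a functional that depends on $\varepsilon$.

**Corollary 1** *Assume C2, fix $0<\varepsilon<1/2$, and write $b=b(\varepsilon)$.*

*(i) The minimax bias for a signed ordinary or partial correlation is*

$$
\tanh b=\sin\frac{\pi\varepsilon}{2(1-\varepsilon)} .
$$

*For a canonical correlation $\rho_k$ it is $\frac12\tanh 2b$.*

*(ii) Fix $0<\rho<1$. Consider testing $\rho_k=0$ against $\rho_k\ge\rho$, with contamination of size $\varepsilon$ under both hypotheses. If $\rho>\tanh2b$, the test that rejects when $T_{\zeta_k}(G_n)>\frac12\operatorname{artanh}\rho$ has both worst-case error probabilities tending to zero as $m/n\to0$. If $\rho\le\tanh2b$, the two worst-case error probabilities of any test sum to at least one, for every $n$.*

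Table 1 lists some values. With 10% contamination, for example, no sample size permits reliable separation of a canonical correlation of one third from zero.

**Table 1** Minimax bias and detection threshold under C2

| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|
| Bias on the Fisher scale, $b$ | 0.016 | 0.083 | 0.175 | 0.403 | 0.731 | 1.317 |
| Bias for a signed correlation, $\tanh b$ | 0.016 | 0.083 | 0.174 | 0.383 | 0.623 | 0.866 |
| Detection threshold, $\tanh 2b$ | 0.032 | 0.164 | 0.337 | 0.668 | 0.898 | 0.990 |

### 5.2 Regression coefficients and canonical vectors

Let $q=1$, and let $\vartheta(\Sigma)$ be the coefficient of $x_1$ in the linear regression of $y$ on $\mathbf x$ with an intercept. Let $\sigma$ be the residual scale of that regression, and $\sigma_1$ the residual scale of $x_1$ given the other regressors, both computed from $\Sigma$. We measure bias by the invariant quantity $|T(G)-\vartheta|\,\sigma_1/\sigma$.

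**Corollary 2** *If $(\mathbf x,y)$ is jointly elliptical under C2 and $0\le\varepsilon<1/2$, the minimax bias for $\vartheta$ is*

$$
\sinh b(\varepsilon)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)},
$$

*and $T_\vartheta$ attains it.*

This is the maximum bias of the median of slopes for one normal regressor and no intercept. For a single coefficient in this model, an intercept and further regressors cost nothing in bias.

For general $p,q$, let $\psi_{\alpha,\beta}(\Sigma)$ be the Fisher transform of the signed correlation between $\alpha^\top\mathbf x$ and $\beta^\top\mathbf y$. When $O$ is finite, choose unit vectors $(\hat\alpha,\hat\beta)$ that maximize

$$
L(\alpha,\beta)=\inf_{\mu,\Sigma}\{\psi_{\alpha,\beta}(\Sigma)+O(\mu,\Sigma;G)\}.
$$

**Corollary 3** *Under C1, if $\varepsilon<1/2$ and $G\in\mathcal V_\varepsilon(F_{\mu,\Sigma})$, a maximizer exists and*

$$
\zeta_1(\Sigma)-\psi_{\hat\alpha,\hat\beta}(\Sigma)\le2b(\varepsilon).
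$$

*Under C2, every rule for choosing $(\alpha,\beta)$ has worst-case loss at least $b(\varepsilon)$ in this sense.*

## 6 Concluding remarks

At unimodal elliptical models, the features (a)–(d) share one minimax bias curve. It depends on neither the dimension nor the generator, and it is attained without knowing the amount of contamination. The median proposed by Adrover and Donato (2023) has this bias when the standardization is known. The wedge construction preserves it when location, scales and directions are unknown.

The features are estimated one at a time, and we do not claim that all the estimates come from a single scatter matrix. Theorem 1 holds for every feature, but we prove optimality only for those listed. For the first pair of canonical vectors our bounds differ by a factor two. Finally, (11) involves nonconvex optimization, and we have not given an efficient algorithm.

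## Appendix

**Proof of Lemma 1** We have $\lambda_{\min}\Sigma\preceq\Sigma'\preceq\lambda_{\max}\Sigma$. Hence $\frac12\log(N/D)$ is nonexpansive whenever $N$ and $D$ are positive functions of $\Sigma$ that are monotone for $\preceq$ and homogeneous of degree one. Ordered eigenvalues have these properties, which covers (c) and (d).

For (a), let $J=\operatorname{diag}(I_p,-I_q)$. By (1), the eigenvalues of $(J\Sigma J)^{-1}\Sigma$ are $e^{\pm2\zeta_1},\dots,e^{\pm2\zeta_s}$, together with $|p-q|$ ones. The Courant–Fischer formula gives

$$
\zeta_k(\Sigma)=\max_{\dim E=k}\ \min_{0\ne w\in E}\ \frac12\log\frac{w^\top\Sigma w}{(Jw)^\top\Sigma(Jw)} .
$$

Maxima and minima preserve nonexpansiveness, so $\zeta_k$ is nonexpansive.

For (b), the $2\times2$ marginal or partial scatter matrix is monotone and homogeneous in $\Sigma$. Indeed, its quadratic form is the minimum of the form of $\Sigma$ over the coefficients of the conditioning variables. Passing to this matrix therefore does not increase $d$. Since $|\psi|$ is $\zeta_1$ of this matrix, $|\psi|$ is nonexpansive. If $\psi(\Sigma)$ and $\psi(\Sigma')$ have opposite signs, apply this fact on both sides of a zero of $\psi$ on the segment joining them, and use (5).

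It remains to prove (7). In case (a), let $g,h\in\mathbb R^m$ be the coefficient vectors of the $k$th canonical variates. In case (b), let them be those of the two standardized residuals given the conditioning variables. Put $\rho=g^\top\Sigma h$ and

$$
u=\frac{g+h}{\sqrt{2(1+\rho)}},\qquad v=\frac{g-h}{\sqrt{2(1-\rho)}} .
$$

Under $\Sigma_t$, the vectors $g+h$ and $g-h$ remain orthogonal, with squared lengths $2(1+\rho)e^t$ and $2(1-\rho)e^{-t}$. Thus $g$ and $h$ have equal lengths, and their correlation has Fisher transform $\operatorname{artanh}\rho+t$.

Moreover, $\Sigma_tw=\Sigma w$ for every $w$ that is $\Sigma$-orthogonal to $g$ and $h$. In case (a), this means that the other blocks in (1) do not change. In case (b), it means that $g$ and $h$ still define the residuals. This proves (7) in both cases. In case (c), take $u$ and $v$ along the $i$th and $j$th eigenvectors. ∎

**Proof of Lemma 2** By orthogonal invariance and symmetry, the probability in question is $P(|\xi_1-c'|\le\tan\omega\,|\xi_2|)$, where $c'=|c-v^\top\mu|$ and $\omega=\arctan e^{-t}$. Write $(\xi_1,|\xi_2|)=R(\cos\phi,\sin\phi)$. Then $R>0$ almost surely, and $\phi$ is uniform on $[0,\pi]$ and independent of $R$. The event becomes

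$$
\cos(\phi+\omega)\le (c'/R)\cos\omega\le\cos(\phi-\omega).
$$

Condition on $R$. The event is empty if $(c'/R)\cos\omega>1$. Otherwise write $(c'/R)\cos\omega=\cos\omega'$ with $0\le\omega'\le\pi/2$.

The right inequality is equivalent to $|\phi-\omega|\le\omega'$. Given this, $0<\phi+\omega<2\pi-\omega'$, so the left inequality is equivalent to $\phi+\omega\ge\omega'$. The event is therefore

$$
|\omega-\omega'|\le\phi\le\omega+\omega' .
$$

Its conditional probability is $(2/\pi)\min(\omega,\omega')\le2\omega/\pi=H(-t)$, with equality exactly when $c'\le R$. Under C3, $P(R<c')>0$ for every $c'>0$. This gives the last assertion. ∎

**Proof of Lemma 3** We may assume that the right side of (10) is finite. Take $t>O(\mu,\Sigma;G)$ and $t'>O(\mu',\Sigma';G)$, and write $d=d(\Sigma,\Sigma')$. Simultaneous diagonalization gives a $\Sigma$-orthonormal pair with

$$
u^\top\Sigma'u=\lambda_{\max},\qquad v^\top\Sigma'v=\lambda_{\min},\qquad u^\top\Sigma'v=0 .
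$$

Center one form at each candidate location:

$$
X=u^\top(\mathbf z-\mu),\qquad Y=v^\top(\mathbf z-\mu').
$$

Then $W=\{|Y|\le e^{-t}|X|\}$ belongs to $\mathcal W_t(\mu,\Sigma)$. The pair $(v/\sqrt{\lambda_{\min}},u/\sqrt{\lambda_{\max}})$ is $\Sigma'$-orthonormal, so $W'=\{|X|\le e^{d-t'}|Y|\}$ belongs to $\mathcal W_{t'}(\mu',\Sigma')$. Both sets have $G$-mass less than $1/2$. If $d\ge t+t'$ they cover $\mathbb R^m$, which is impossible. Hence $d<t+t'$, and (10) follows.

For any candidate and any $t$, each hyperplane is contained in some member of $\mathcal W_t(\mu,\Sigma)$. A hyperplane of mass at least $1/2$ therefore makes $O$ infinite at all candidates.

Conversely, suppose $O(\mu,\Sigma;G)=\infty$. Choose $W_j\in\mathcal W_j(\mu,\Sigma)$ with $G(W_j)\ge1/2$. Their constants $c_j$ are bounded, because $G$ is tight. Along a subsequence, $(u_j,v_j,c_j)\to(u,v,c)$ and $\limsup W_j\subset\{v^\top\mathbf z=c\}$. By Fatou's lemma this hyperplane has mass at least $1/2$. ∎

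Let $\mathcal A$ be the class of all wedges (8), over all candidates and all $t$, and put $\Delta(G,G')=\sup_{W\in\mathcal A}|G(W)-G'(W)|$.

**Proof of Theorem 1** We prove a slightly stronger statement for later use. Suppose $\Delta(G',G)\le\eta<1/2-\varepsilon$. If $t>b(\varepsilon,\eta)$ and $W\in\mathcal W_t(\mu,\Sigma)$, Lemma 2 gives

$$
G'(W)\le(1-\varepsilon)H(-t)+\varepsilon+\eta=1+\eta-(1-\varepsilon)H(t)<\tfrac12 .
$$

By (9) and (11), it follows that

$$
O(\mu,\Sigma;G')\le b(\varepsilon,\eta),\qquad T_\psi(G')\in\psi\big(K(\Sigma,b(\varepsilon,\eta))\big)\quad\text{for every feature }\psi. \tag{13}
$$

The theorem is the case $G'=G$, $\eta=0$. Fisher consistency follows from $b(0)=0$. ∎

**Proof of Lemma 4** Write $b=b(\varepsilon)$. After an affine change of coordinates, the two densities are

$$
f_\pm(\mathbf z)=f_0(e^{\mp b}z_1^2+e^{\pm b}z_2^2+z_3^2+\dots+z_m^2).
$$

By C2, $f_+\ge f_-$ where $|z_1|\ge|z_2|$, and $f_-\ge f_+$ elsewhere. By symmetry and the equality case of Lemma 2,

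$$
\int\max(f_+,f_-)=2P(|\xi_2|\le e^b|\xi_1|)=2H(b)=\frac1{1-\varepsilon}.
$$

Thus $(1-\varepsilon)\max(f_+,f_-)$ is a probability density. It dominates both $(1-\varepsilon)f_+$ and $(1-\varepsilon)f_-$, so its distribution lies in both neighborhoods. ∎

**Proof of Theorem 2** The upper bound in (i) follows from Lemma 1 and Theorem 1. This also settles $\varepsilon=0$. For $\varepsilon>0$, write $b=b(\varepsilon)$. By Lemma 4, every functional $T$ and every curve (6) satisfy

$$
B(T,\psi,\varepsilon)\ge\tfrac12|\psi(\Sigma_b)-\psi(\Sigma_{-b})|, \tag{14}
$$

even when $\mu$ is fixed. By Lemma 1, the right side equals $b$ for the following choices:

- in case (a), a matrix with $\zeta_j=(s+1-j)b$ for $1\le j\le s$;
- in case (b), any matrix;
- in case (c), $\Sigma=\operatorname{diag}(N^{-1},\dots,N^{-m})$ with $N>e^{2b}$.

In case (d), use the last matrix, with $u$ along $e_1$ and $v$ along $e_{k+1}$. As $N\to\infty$, the first term dominates each of the two sums in (d), and the right side of (14) tends to $b$. This proves (i).

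Part (ii) follows because the neighborhoods increase with $\varepsilon$ and $b(\varepsilon)\to\infty$ as $\varepsilon\uparrow1/2$.

For (iii), identity (7) holds at $t=2b$ for every $\Sigma$. Let $G$ lie in the neighborhoods of both $F_{\mu,\Sigma}$ and $F_{\mu,\Sigma_{2b}}$. If $T$ is minimax, then $T(G)$ is within $b$ of both $\psi(\Sigma)$ and $\psi(\Sigma)+2b$. Hence $T(G)=\psi(\Sigma)+b$. ∎

We next use standard facts about a class of sets with finite VC dimension $V$ (van der Vaart and Wellner 1996, Chaps. 2.4–2.6 and 2.14). The uniform deviation of empirical from true probabilities tends to zero almost surely. With probability at least $1-\delta$, it is at most an absolute constant times $\sqrt{\{V+\log(1/\delta)\}/n}$. The empirical process $\sqrt n(G_n-G)$ is asymptotically equicontinuous for the distance $G(W\triangle W')$. The usual measurability conditions hold for the finitely parametrized polyhedral class $\mathcal A$, and probabilities are outer probabilities where necessary.

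**Proof of Theorem 3** A set $\{|\ell_1|\le|\ell_2|\}$, with $\ell_1,\ell_2$ affine, equals $\{(\ell_2-\ell_1)(\ell_2+\ell_1)\ge0\}$. So each wedge is a union of two intersections of two half-spaces. By Sauer's lemma, $\mathcal A$ has at most $\{eN/(m+1)\}^{4(m+1)}$ traces on $N\ge m+1$ points. Its VC dimension is therefore at most an absolute constant times $m$. Thus $\Delta(G_n,G)\le\eta$ with probability at least $1-\delta$, and (13) applies.

For the converse, use the two matrices that give the value $b$ in (14), and the common distribution of Lemma 4. The sample has the same law under both. The two target values are $2b$ apart, so every estimate is at distance at least $b$ from one of them. One of these two events has probability at least $1/2$. ∎

The next lemma shows that, at a suitably displaced candidate, only one wedge matters.

**Lemma A.1** *Assume C3, and let $F=F_{0,I}$ and $\tau>0$. Put $\Lambda=\operatorname{diag}(e^{-\tau},e^\tau,1,\dots,1)$ and $W_0=\{|z_2|\le|z_1|\}$.*

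*(i) $F(W)\le H(\tau-t)$ for all $W\in\mathcal W_t(0,\Lambda)$.*

*(ii) If $W_j\in\mathcal W_{t_j}(0,\Lambda)$, $t_j\to\tau$ and $\liminf F(W_j)\ge1/2$, then $1_{W_j}(\mathbf z)\to1_{W_0}(\mathbf z)$ whenever $|z_1|\ne|z_2|$.*

**Proof** Let $(u,v)$ be the $\Lambda$-orthonormal pair defining $W$, and write $v=au+w$ with $w^\top u=0$. Since $u^\top\Lambda u=1$ and $w^\top\Lambda w=1+a^2$,

$$
\|u\|^2\le e^\tau,\qquad\|w\|^2\ge e^{-\tau}(1+a^2).
$$

Thus $\|u\|/\|w\|\le e^\tau$, with equality only if $u=\pm e^{\tau/2}e_1$ and $v=\pm e^{-\tau/2}e_2$.

Given $u^\top\mathbf z$, the event $W$ requires $w^\top\mathbf z$ to lie in an interval of half-length $e^{-t}|u^\top\mathbf z|$. By C3, the conditional law of $w^\top\mathbf z$ is symmetric and unimodal. Centering the interval at zero cannot decrease its probability. Therefore

$$
F(W)\le H\big(\log(\|u\|/\|w\|)-t\big)\le H(\tau-t), \tag{15}
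$$

which is (i).

In (ii), the constants $c_j$ are bounded by tightness. Every subsequence thus has a further subsequence along which $(u_j,v_j,c_j)$ converges. The limit defines a wedge $W\in\mathcal W_\tau(0,\Lambda)$, and the indicators converge off its two boundary hyperplanes. Hence $F(W)\ge1/2=H(0)$.

Equality must then hold throughout (15), which determines $u$ and $v$ up to sign. So $W=\{|z_2-c'|\le|z_1|\}$ for some $c'$. Lemma 2, applied at $(0,I)$ with $t=0$, forces $c'=0$. All subsequential limits equal $W_0$, and (ii) follows. ∎

**Proof of Theorem 4** By affine equivariance of $O$, we may take $\mu=0$, $\Sigma=I$, $u=e_1$ and $v=e_2$. Then $\Sigma_{-\tau}=\Lambda$, in the notation of Lemma A.1. Fix $\kappa>0$ and put

$$
D_n=G_n(W_0)-\tfrac12,\qquad t_n=\tau+\pi D_n+\kappa n^{-1/2}.
$$

Let $\mathcal B_n$ be the family of all $W\in\mathcal W_{t_n}(0,\Lambda)$ with $G_n(W)\ge1/2$. We show that it is empty with probability tending to one. Suprema over an empty family are taken to be zero.

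Almost surely, $\Delta(G_n,F)\to0$ and $t_n\to\tau$. Lemma A.1(ii) and dominated convergence then give $\sup_{W\in\mathcal B_n}F(W\triangle W_0)\to0$. By asymptotic equicontinuity,

$$
\sup_{W\in\mathcal B_n}|G_n(W)-F(W)-D_n|=o_P(n^{-1/2}).
$$

Now $H'(0)=1/\pi$, and $\sqrt nD_n$ is bounded in probability. On the event $\mathcal B_n\neq\emptyset$, Lemma A.1(i) therefore yields

$$
\tfrac12\le H(\tau-t_n)+D_n+o_P(n^{-1/2})=\tfrac12-\frac{\kappa}{\pi\sqrt n}+o_P(n^{-1/2}).
$$

The probability of this event tends to zero. Hence $O(0,\Lambda;G_n)\le t_n$ with probability tending to one. When this holds, (11) and nonexpansiveness give

$$
T_\psi(G_n)\le\psi(\Lambda)+t_n=\psi(\Sigma)+\pi D_n+\kappa n^{-1/2}.
$$

The feature $-\psi$ satisfies the same assumptions with $u$ and $v$ exchanged. The exchange replaces $D_n$ by $-D_n$ almost surely. Since $T_{-\psi}=-T_\psi$, we obtain the matching lower bound. As $\kappa$ is arbitrary, (12) follows.

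The listed cases satisfy (7) near $t=0$, by Lemma 1. For different canonical pairs, the planes spanned by $(u,v)$ are $\Sigma$-orthogonal. Exchanging the two standardized coordinates in one plane preserves the law, reverses the corresponding sign in (12), and leaves the other signs fixed. The signs are therefore centered and uncorrelated, and the multivariate central limit theorem completes the proof. ∎

**Proof of Theorem 5** (i) Weak convergence $G_j\to F$ to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao 1962). Each wedge is a union of two convex sets, so inclusion–exclusion gives $\Delta(G_j,F)\to0$. Now apply (13) with $\varepsilon=0$, and the continuity of $\psi$.

(ii) Use the coordinates of the preceding proof. Put

$$
G^{(a)}=(1-a)F+a\delta_{\mathbf z},\qquad D=1_{W_0}(\mathbf z)-\tfrac12,\qquad t_a=\tau+a(\pi D+\kappa),
$$

with $\kappa>0$. Suppose that, along a sequence $a\downarrow0$, there are wedges $W_a\in\mathcal W_{t_a}(0,\Lambda)$ with $G^{(a)}(W_a)\ge1/2$. By Lemma A.1(ii), $1_{W_a}(\mathbf z)-F(W_a)\to D$. By Lemma A.1(i),

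$$
G^{(a)}(W_a)\le H(\tau-t_a)+aD+o(a)=\tfrac12-\kappa a/\pi+o(a),
$$

a contradiction. Thus $T_\psi(G^{(a)})\le\psi(\Sigma)+a(\pi D+\kappa)$ for all small $a$. The lower bound follows by passing to $-\psi$. The derivative at $a=0$ is therefore $\pi D$. ∎

In the remaining proofs, $b=b(\varepsilon)$. With $\varphi=\pi\varepsilon/(2(1-\varepsilon))$, we have $e^b=\tan(\pi/4+\varphi/2)$. Hence $\tanh b=\sin\varphi$ and $\sinh b=\tan\varphi$.

**Proof of Corollary 1** (i) Let $\psi$ be the Fisher transform of the correlation in question. Consider the set of values $\psi(\Sigma')$ over all candidates with $O(\mu',\Sigma';G)\le b$. It contains the true value by Theorem 1, and it has diameter at most $2b$ by (10). Its image under $\tanh$ has diameter at most $2\tanh b$, and at most $\tanh2b$ when $\psi\ge0$. The midrange of that image attains the stated bounds.

For the lower bounds, Lemmas 1 and 4 give a common contaminated distribution for the signed correlations $\pm\tanh b$. They also give one for $\rho_k=0$ and $\rho_k=\tanh2b$: start with $\zeta_j=2b$ for $j<k$ and $\zeta_j=0$ for $j\ge k$, and move from $t=0$ to $t=2b$.

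(ii) The last pair of models proves the negative assertion. For the positive one, take $\delta=e^{-\sqrt n}$ in Theorem 3. Then $\eta\to0$, so eventually $b(\varepsilon,\eta)<\frac12\operatorname{artanh}\rho$. ∎

**Proof of Corollary 2** By Theorem 1, $\hat\vartheta=T_\vartheta(G)$ equals $\vartheta(\Sigma')$ for some $\Sigma'$ with $d(\Sigma,\Sigma')\le b$. Consider the Fisher transform of the partial correlation of $y-\hat\vartheta x_1$ and $x_1$, given the other regressors. By Lemma 1 and the invariance of $d$, this feature is nonexpansive. It is zero at $\Sigma'$, and it equals $\operatorname{arsinh}\{(\vartheta-\hat\vartheta)\sigma_1/\sigma\}$ at $\Sigma$. This gives the upper bound $\sinh b$.

For the lower bound, take $\Sigma=I$ and $u,v=(e_1\pm e_m)/\sqrt2$. The $(x_1,y)$ block of $\Sigma_{\pm b}$ has diagonal entries $\cosh b$ and off-diagonal entry $\pm\sinh b$. So $\vartheta=\pm\tanh b$ and $\sigma_1/\sigma=\cosh b$. At the common distribution of Lemma 4, any estimate has bias at least $\sinh b$ for one of the two models. ∎

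**Proof of Corollary 3** Each $\psi_{\alpha,\beta}$ is nonexpansive. By (10) and Theorem 1,

$$
|L(\alpha,\beta)-\psi_{\alpha,\beta}(\Sigma)|\le O(\mu,\Sigma;G)\le b
$$

for all $\alpha,\beta$. As an infimum of continuous functions, $L$ is upper semicontinuous, so it attains its maximum on the product of the unit spheres. Since $\zeta_1=\max_{\alpha,\beta}\psi_{\alpha,\beta}$, the loss is at most $2b$.

For the lower bound, take $\Sigma=I$ and $u,v=(e_1\pm e_{p+1})/\sqrt2$. Both $\Sigma_b$ and $\Sigma_{-b}$ have $\zeta_1=b$, and their cross-scatter blocks are opposite. Any pair $(\alpha,\beta)$ chosen at the common distribution of Lemma 4 has nonpositive correlation under one of them. ∎
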